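# Exponential homing for a class of bio-inspired systems: a speed limit and an exact criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a noise-free mass-damper system whose only sensor reports the rate of change of a smooth scene. Output feedback is known to be unable to stabilize this system at a point. We ask whether it can still bring the mass to rest at a target exponentially fast, along bounded trajectories, using a smooth controller whose gains do not grow with time. We prove that along almost every such trajectory the rate is at most the Grobman irregularity coefficient of the linearized loop. Outside a null set, a time-invariant loop therefore cannot do this while settling to an equilibrium or a limit cycle. For the quadratic scene and rates below one, time-varying controllers come arbitrarily close to the bound. Finally, some time-invariant controller succeeds from almost every initial state of plant and controller if and only if finitely many derivatives of the scene single out the target nondegenerately.

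## I. Introduction

An animal whose receptors adapt to constant stimuli loses its view of the world when it stops moving. Weakly electric fish counter this by swimming back and forth while they keep station. Kunapareddy and Cowan [1] proposed a minimal model of this behavior. For analytic scenes, the model is observable exactly when the slope of the scene is aperiodic [2]. Biswas, Sontag and Cowan [3] showed that dynamic output feedback nevertheless cannot make a point asymptotically stable. For a quadratic scene and an added velocity sensor, they locally stabilized a small periodic orbit instead. Their strategy has been carried over to event-based robots [4], and it supports the view that active sensing follows from the demands of control [5].

These results leave open whether the fish can *come to rest* at its target, letting its sensing movements die out exponentially. The difficulty is that the sensory signal dies out with them. Extremum seeking faces a similar problem. There, vanishing oscillations can give asymptotic convergence [6], while exponential convergence has been obtained by knowing the optimal value [7] or by using an exponentially growing demodulation gain [8]. One scheme proposed without either device turned out to converge to a manifold of equilibria [9].

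Here we answer the question for the original model, with no velocity sensor, for smooth controllers with non-growing gains and bounded trajectories (Section II). We show that on almost every trajectory that homes exponentially, the linearized loop is irregular in the sense of Lyapunov, by at least the rate of homing (Section III). For the quadratic scene and rates below one, a two-state time-varying controller shows that this bound is sharp (Section IV). We then characterize the smooth scenes that allow exponential homing from almost every initial state (Section V), and construct a time-invariant controller for each of them (Section VI).

## II. System definition and the homing problem

Let $x$ be position, $z$ velocity, and $s\in C^\infty(\mathbb R)$ the scene, with slope $\gamma=s'$. The model of [1], [3] is
$$\dot x=z,\qquad \dot z=-z+u,\qquad y=\tfrac{d}{dt}s(x)=\gamma(x)z. \tag{1}$$
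The target is $x=0$. We close the loop with
$$\dot q=g(q,y,t),\qquad u=k(q,y,t),\qquad q\in\mathbb R^{N-2}. \tag{2}$$
The controller is *admissible* if $g,k$ are $C^\infty$ and, together with their derivatives in $(q,y)$ up to order two, are bounded on $K\times[0,\infty)$ for every compact $K$. Every smooth time-invariant or time-periodic controller is admissible.

Write the closed loop as $\dot\xi=f(t,\xi)$, with $\xi=(x,z,q)\in\mathbb R^N$. Let $\varphi_t\xi$ be the solution starting from $\xi$ at time $0$, and let $|E|$ denote Lebesgue outer measure.

**Definition II.1.** For $c,R>0$, let $H_{c,R}$ be the compact set of initial states for which
$$|\varphi_t\xi|\le R\quad\text{and}\quad |x(t)|+|z(t)|\le Re^{-ct}\qquad\text{for all }t\ge0.$$
The set of states that *home at rate $c$* is $H_c=\bigcup_R H_{c,R}$.

We measure $H_c$ in the joint state space of plant and controller. This excludes schemes that initialize the controller exactly, take one measurement, and finish by dead reckoning.

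Along a bounded solution, consider the linearized loop
$$\dot v=A(t)v,\qquad A(t)=Df(t,\varphi_t\xi). \tag{3}$$
For a vector or matrix function, put $\chi[v]=\limsup_{t\to\infty}t^{-1}\log|v(t)|$.

**Definition II.2.** The *Grobman irregularity coefficient* [10], [11] of (3) is
$$\sigma(\xi)=\inf_X\max_i\big(\chi[X_i]+\chi[X^i]\big).$$
Here $X$ ranges over fundamental matrices, $X_i$ is the $i$th column of $X$, and $X^i$ is the $i$th row of $X^{-1}$.

Since $X^iX_i=1$, we have $\sigma\ge0$. The case $\sigma=0$ is Lyapunov regularity.

**Lemma II.3.** If a $C^1$ change of variables $v=\mathcal T(t)w$ turns (3) into a system whose coefficient matrix converges as $t\to\infty$, then $\sigma\le\chi[\mathcal T]+\chi[\mathcal T^{-1}]$.

*Proof.* We use Perron's theorem [12, Ch. IV]: a linear system whose continuous coefficient matrix tends to $A_\infty$ has a fundamental matrix $W$ whose column exponents $\chi[W_i]$ are the real parts of the eigenvalues of $A_\infty$, with multiplicity. Cramer's rule and Liouville's formula give
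$$\chi[W^i]\le\sum_{j\ne i}\chi[W_j]-\operatorname{tr}A_\infty=-\chi[W_i].$$
Now take $X=\mathcal TW$. ∎

Can a loop home exponentially and remain regular? We show next that this almost never happens.

## III. An impossibility result for controllers that settle

**Theorem 1.** *For every smooth scene, every admissible controller and every $c>0$,*
$$\sigma(\xi)\ge c\qquad\text{for almost every }\xi\in H_c.$$

The idea is that when $\sigma<c$, a long piece of trajectory can be deformed so that its final position moves by much more than $e^{-ct}$, with little distortion of volume. Few of its neighbors can then be homing.

*Proof.* **Step 1: a Green function.** Let $\xi\in H_c$ and $\sigma(\xi)<c$. Choose rationals $\theta>\sigma(\xi)$ and $\beta>0$ with $\beta+\theta<c$. There are a fundamental matrix $X$ and numbers $\chi_i$ such that
$$|X_i(t)|=O(e^{\chi_it}),\qquad |X^i(t)|=O(e^{(\theta-\chi_i)t}).$$
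For integers $n,j\ge0$, put $A_n=X(n+1)X(n)^{-1}$ and
$$\Gamma(n,j)=\begin{cases}\ \ \sum_{\chi_i<-\beta}X_i(n)X^i(j+1),&n>j,\\ -\sum_{\chi_i\ge-\beta}X_i(n)X^i(j+1),&n\le j.\end{cases}$$
For all large integers $R$,
$$\Gamma(n+1,j)-A_n\Gamma(n,j)=\delta_{nj}I,\qquad |\Gamma(n,j)|\le Re^{-\beta(n-j)+\theta j}. \tag{4}$$

There are countably many triples $(\beta,\theta,R)$. Fix one, and let $E$ be the set of points of $H_{c,R}$ that admit a $\Gamma$ satisfying (4). It suffices to prove $|E|=0$. Below, $T$ is a large integer, and constants $C$ are independent of $T$ and of the point of $E$.

**Step 2: the space of trajectories.** Multiply $f$ by a compactly supported cutoff equal to one on $|\xi|\le R+1$. This changes neither the solutions from $E$ nor their linearizations. The flow maps $F_n$ from time $n$ to time $n+1$ now have uniformly bounded first and second derivatives.

Give $\mathcal X=(\mathbb R^N)^{T+1}$ and $\mathcal Y=(\mathbb R^N)^T$ the Euclidean norm $\|v\|^2=\sum_{n\ge0} e^{2\beta n}|v_n|^2$. Define
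$$\mathcal F(v)=(v_{n+1}-F_n(v_n))_{0\le n<T},\qquad \iota\xi=(\varphi_n\xi)_{0\le n\le T}.$$
Then $\mathcal F^{-1}(0)=\iota(\mathbb R^N)$, and $D\mathcal F$ is $C$-Lipschitz.

Fix $\xi\in E$ and set $\mathcal L=D\mathcal F(\iota\xi)$. By (4), the map $w\mapsto(\sum_{j<T}\Gamma(n,j)w_j)_n$ is a right inverse of $\mathcal L$. The minimum-norm right inverse $\mathcal L^+$ therefore satisfies
$$\|\mathcal L^+w\|\le C\sqrt T\sum_{j<T}e^{(\beta+\theta)j}|w_j|\le CTe^{\theta T}\|w\|. \tag{5}$$

Let $\Pi=I-\mathcal L^+\mathcal L$ be the orthogonal projection onto the $N$-dimensional space $V=\ker\mathcal L$. Put
$$\Psi(v)=\Pi(v-\iota\xi)+\mathcal L^+\mathcal F(v),\qquad r=T^{-3}e^{-\theta T}.$$
Then $\Psi(\iota\xi)=0$ and $D\Psi(\iota\xi)=I$. Also, $\Psi(v)\in V$ exactly when $\mathcal F(v)=0$.

On the ball $B(\iota\xi,8r)$, (5) gives $\|D\Psi-I\|\le CT^{-2}$. Since $\dim\mathcal X=N(T+1)$, for large $T$ the map $\Psi$ is 2-bi-Lipschitz on this ball, with $\frac12\le\det D\Psi\le2$. By the contraction principle, $\Psi(B(\iota\xi,\varrho))\supset B(0,\varrho/2)$ for $\varrho\le8r$.

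**Step 3: volume distortion.** Let $\psi=\Psi\circ\iota:\mathbb R^N\to V$ and
$$U_\varrho(\xi)=\{\xi':\|\iota\xi'-\iota\xi\|<\varrho\}.$$
By Step 2, $\psi$ is injective on $U_{2r}$, and
$$\psi(U_r)\supset V\cap B(0,r/2),\qquad \psi(U_{2r})\subset V\cap B(0,4r). \tag{6}$$

The map $\Theta(v)=(v_0,\mathcal F(v))$ is a diffeomorphism whose derivative is unit triangular. The derivative of
$$\Psi\circ\Theta^{-1}:\mathbb R^N\times\mathcal Y\to V\oplus V^\perp$$
at $(\xi',0)$ is block triangular, with diagonal blocks $D\psi(\xi')$ and $\mathcal L^+$. Thus $|\det D\psi(\xi')|$ equals $|\det D\Psi(\iota\xi')|$ times a positive factor independent of $\xi'$. In particular, it varies by at most a factor of four on $U_{2r}$.

**Step 4: moving the final position.** Let $e_1$ be the unit vector along $x$. The linear functional $\ell(v)=e^{\beta T}e_1^\top v_T$ has norm one, and $E$ lies in the closed set
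$$Z=\{\xi':|\ell(\iota\xi')|\le Re^{-(c-\beta)T}\}.$$

Position enters the closed loop only through $\gamma(x)z$. Hence $|A(t)e_1|\le C|z(t)|\le Ce^{-ct}$, and Gronwall's inequality gives $|A_je_1-e_1|\le Ce^{-cj}$. Let $\mathbf e=(e_1,\dots,e_1)$. Since $\beta+\theta<c$, the first bound in (5) gives $\|\mathcal L^+\mathcal L\mathbf e\|\le C\sqrt T$. So the vector $\bar v=e^{-\beta T}\Pi\mathbf e\in V$ satisfies
$$\|\bar v\|\le C,\qquad \ell(\bar v)\ge1-C\sqrt T e^{-\beta T}.$$

For large $T$, the derivative of $\ell\circ\Psi^{-1}$ along $\bar v$ is therefore at least $\frac12$ throughout $B(0,4r)$. Each line parallel to $\bar v$ then meets $\psi(Z\cap U_{2r})$ in a set of length at most $Ce^{-(c-\beta)T}$. By Fubini's theorem, $\psi(Z\cap U_{2r})$ has volume at most $Cr^{N-1}e^{-(c-\beta)T}$ in $V$. With (6) and the distortion bound, this gives
$$|Z\cap U_{2r}(\xi)|\le Cr^{-1}e^{-(c-\beta)T}\,|U_r(\xi)|. \tag{7}$$

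**Step 5: covering.** Choose a maximal family of points $\xi_i\in E$ whose images $\iota\xi_i$ are at mutual distance at least $2r$. It is finite because $\iota(E)$ is bounded. The sets $U_{2r}(\xi_i)$ cover $E$. The sets $U_r(\xi_i)$ are disjoint and lie in the ball of radius $R+1$. Summing (7) gives
$$|E|\le CT^3e^{-(c-\beta-\theta)T},$$
which tends to zero as $T\to\infty$. ∎

**Corollary III.1.** Consider any smooth time-invariant controller. The initial states for which $(x,z)\to0$ exponentially, while the closed-loop state approaches an equilibrium or a periodic orbit, form a null set.

*Proof.* Applying Theorem 1 with $c=1,\frac12,\frac13,\dots$, it suffices to show that $\sigma=0$ along such solutions. For an equilibrium, use Lemma II.3 with $\mathcal T=I$.

For a periodic orbit, let $Q$ be a real periodic Floquet transformation of the linearization about that orbit. Let $\vartheta(t)\in\mathbb R$ be the phase of the point of the orbit nearest to $\varphi_t\xi$. It is smooth for large $t$, and $\dot\vartheta\to1$. Lemma II.3 applies with $\mathcal T=Q(\vartheta(t))$, which is bounded and has bounded inverse. ∎

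Irregularity is thus necessary. We next show how a controller can use it.

## IV. An active sensing strategy that approaches the bound

A signal of size $e^{-ct}$ can be read without a large gain. The controller shrinks a state variable to that size, writes the signal into it, and lets it grow back. This takes a time proportional to $t$, so the schedule is periodic in $\log t$. The same schedule drives Perron's classical counterexample to stability by linearization [13].

**Proposition IV.1.** Let $\gamma(x)=x$, $0<c<1$ and $\varepsilon_0>0$. There is an admissible two-state controller for which $H_c$ contains a nonempty open set on which $\sigma\le c+\varepsilon_0$. On this set, $x(t)\sim e^{-ct}$ and $z(t)\sim-ce^{-ct}$.

*Proof.* Choose $c'\in(c,1)$ and $\varepsilon>0$ with $c+26\varepsilon<c'$ and $13\varepsilon\le\varepsilon_0$. Take smooth 1-periodic functions $\bar b_0,\bar b_1,\bar b_2$ as follows:

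- $\bar b_1,\bar b_2\ge0$ have mean one and disjoint supports.
- $0\le\bar b_0\le1$, with $\bar b_0=1$ on $\operatorname{supp}\bar b_1$ and $\bar b_0=0$ on $\operatorname{supp}\bar b_2$.

Set $b_i(t)=\bar b_i(\omega\log(1+t))$. For large $\omega$, integration by parts gives $|\int_0^t(b_i-1)|\le\varepsilon(1+t)$ for $i=1,2$.

Put $\Lambda(t)=e^{-ctb_0(t)}$. Since $\dot\Lambda/\Lambda$ is bounded, the following controller is admissible:
$$\begin{aligned}
u&=(c^2-c)e^{-ct}-b_2q_2,\\
\dot q_1&=-q_1-b_2q_2,\\
\dot q_2&=(\dot\Lambda/\Lambda-b_1-b_2)q_2+b_1\big[(1+c^{-1})e^{-ct}q_1-c^{-1}y-e^{-2ct}\big].
\end{aligned}$$
Introduce coordinates $v$ by
$$x=e^{-ct}+v_3-v_4,\quad z=-ce^{-ct}+v_4,\quad q_1=v_4-v_1,\quad q_2=\Lambda(v_3-v_2). \tag{8}$$
We have $\Lambda=e^{-ct}$ where $b_1\neq0$, and $\Lambda=1$ where $b_2\ne0$. Substitution therefore gives
$$\begin{aligned}
\dot v_1&=-v_1,\\
\dot v_2&=-b_1\big[v_2-(1+c^{-1})v_1-c^{-1}e^{ct}(v_3-v_4)v_4\big],\\
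\dot v_3&=-b_2(v_3-v_2),\\
\dot v_4&=-v_4-b_2(v_3-v_2).
\end{aligned}$$

The linear part is lower triangular, with diagonal $(a_{ii})=(-1,-b_1,-b_2,-1)$. Put $v=\mathcal Tw$, where $\mathcal T$ is diagonal and
$$\mathcal T_{ii}=\exp\Big(\int_0^t(a_{ii}+1)-c't+3i\varepsilon t\Big),\qquad i=1,\dots,4.$$
Then $|\mathcal T|=O(e^{(13\varepsilon-c')t})$ and $|\mathcal T^{-1}|=O(e^{c't})$. In the equation for $w$, the diagonal coefficients are the negative constants $c'-1-3i\varepsilon$. The off-diagonal coefficients are $O(e^{-\varepsilon t})$, and the quadratic coefficients are $O(e^{(c-c'+26\varepsilon)t})$.

Hence $w\to0$ from all sufficiently small initial values, and the linearization along each such solution has convergent coefficients. It follows that $v=o(e^{-ct})$, which gives boundedness and the stated asymptotics.

The linear part of (8) is bounded, and its inverse is $O(e^{ct})$. Lemma II.3 now gives $\sigma\le c+13\varepsilon$. ∎

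**Remark IV.2.** In this example the fish eventually glides to the target without reversing direction. All the oscillation takes place inside the controller.

This strategy is local, uses an external clock, and is tied to one scene. We now remove these three restrictions.

## V. Scenes that permit homing from almost every initial state

**Definition V.1.** Write $J_m=(\gamma,\gamma',\dots,\gamma^{(m-1)})$. The target is a *landmark* if, for some $m\ge1$,
$$J_m'(0)\ne0\qquad\text{and}\qquad J_m(x)\ne J_m(0)\ \text{ for all }x\neq0.$$

**Theorem 2.** *For a smooth scene, the following are equivalent.*

1. *The target is a landmark.*
2. *There are a smooth time-invariant controller and $c>0$ such that $H_c$ has full measure.*
3. *There are an admissible controller and $c>0$ such that $|H_c|>0$ and, for every initial time, $x(t)\to0$ from almost every initial state.*

*In (2), the controller can be chosen to have $3m+11$ states and to depend on the scene only through $\gamma(0),\dots,\gamma^{(m)}(0)$, with $m$ as in Definition V.1.*

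Statement 2 immediately implies statement 3. We prove here that 3 implies 1. Section VI proves that 1 implies 2.

*Proof that 3 implies 1.* Choose $E=H_{c,R}$ with $|E|>0$. Put $L=1+\sup_{t\ge0,\,|\xi|\le R}|Df|$, and fix $m$ with $\lambda:=(m-1)c>L$. Let $\tilde\gamma$ be any smooth function with $\tilde\gamma-\gamma=O(x^m)$ at $0$, and let $\tilde f$ be its closed loop with the same controller.

*Claim.* For some $t_0$, there is a compact set of positive measure from which the solutions of $\tilde f$, started at time $t_0$, have $x(t)\to0$.

We follow the construction of wave operators in classical scattering theory [14, §XI.2]. Along solutions from $E$,
$$|\tilde f-f|+|D\tilde f-Df|\le Ce^{-\lambda t}.$$
So there is $r>0$ such that $|D\tilde f|\le L$ on $B(\varphi_t\xi,r)$, for all $\xi\in E$ and all large $t$.

Let $\tilde\xi_T$ solve $\tilde f$ with $\tilde\xi_T(T)=\varphi_T\xi$. If $t_0$ is large, Gronwall's inequality in backward time gives
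$$|\tilde\xi_T(t)-\varphi_t\xi|\le C\int_t^Te^{L(t'-t)-\lambda t'}dt'\le C'e^{-\lambda t}<r,\qquad t_0\le t\le T. \tag{9}$$

Put $W_T\xi=\tilde\xi_T(t_0)$. For $T'>T$, (9) and Gronwall's inequality give $|W_{T'}\xi-W_T\xi|\le C'e^{(L-\lambda)T}$. Thus $W_T$ converges uniformly on $E$ to a continuous map $W$, and the solution from $W\xi$ stays within $C'e^{-\lambda t}$ of $\varphi_t\xi$.

Each $W_T$ is injective. By Liouville's formula, the logarithm of its Jacobian is
$$\int_0^{t_0}\operatorname{div}f(t,\varphi_t\xi)\,dt+\int_{t_0}^T\big[\operatorname{div}f(t,\varphi_t\xi)-\operatorname{div}\tilde f(t,\tilde\xi_T(t))\big]dt.$$
By (9), this is bounded uniformly in $T$ and $\xi\in E$. Hence $\inf_T|W_T(E)|>0$. Every neighborhood of the compact set $W(E)$ contains some $W_T(E)$, so $|W(E)|>0$. This proves the claim.

Suppose $J_m(x^*)=J_m(0)$. Apply the claim to $\tilde\gamma=\gamma(x^*+\cdot)$ and translate back. In the original loop, $x(t)\to x^*$ from a set of positive measure, so $x^*=0$.

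Suppose $J_m'(0)=0$. Apply the claim to $\tilde\gamma\equiv\gamma(0)$. That loop commutes with translations in $x$, so each line parallel to the $x$-axis contains at most one state with $x(t)\to0$. By Fubini's theorem, this contradicts the claim. ∎

**Remark V.2.** Every nonconstant polynomial $\gamma$ has a landmark at $0$, with $m=\deg\gamma$. However, observability does not imply the landmark condition, even for analytic scenes.

To see this, start with $\gamma_0(x)=x$ and $x_0=0$. Choose $x_n>x_{n-1}+2$ so that $|\gamma_{n-1}|>n$ somewhere on $[0,x_n/2]$, and put
$$\gamma_n=\gamma_{n-1}+(x/x_n)^MQ(x)\prod_{i<n}(x-x_i)^n.$$
Here the polynomial $Q$, of degree less than $n$, is determined by requiring $J_n(x_n)=J_n(0)$ for $\gamma_n$. Its coefficients grow polynomially in $M$. For large $M$, the correction is therefore below $4^{-n}$ on the complex disc $|x|\le x_n/2$, and in particular $\gamma_n$ is nonconstant.

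The limit is entire and unbounded on $\mathbb R$, hence aperiodic. So (1) is observable by [2, Thm. 1]. Yet $J_n(x_n)=J_n(0)$ for every $n$.

## VI. A time-invariant homing strategy

Assume the target is a landmark, and write $J=J_m$. In each cycle, the controller makes $m$ tiny steps and amplifies the resulting finite differences of $s$ to estimate $J$. It then takes a Newton step or moves on to search elsewhere. We use Branicky's method of running an iteration with gated registers [15]. The search is in the spirit of Mårtensson's dense search in adaptive control [16].

### A. The controller

**Clock.** Let $\rho\in\mathbb R$, $\zeta\in\mathbb C$ and $\omega=2\pi/\log\frac32$, with
$$\dot\rho=-\tfrac12\rho^3,\qquad \dot\zeta=\rho^2(1-|\zeta|^2+\mathrm i\omega)\zeta.$$
Suppose $\rho(0)\zeta(0)\ne0$, and put $\tau=t+\rho(0)^{-2}$. Then $\rho^2=1/\tau$, $|\zeta|\to1$, and $\arg\zeta=\omega\log\tau+\text{const}$. Once $|\zeta|\ge\frac12$, successive revolutions begin at $\tau=\tau_n=(3/2)^n\tau_0$. We call them *cycles*.

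Divide the plane into $3m+8$ equal sectors. The time $\zeta$ spends in the $i$th sector is *slot* $i$. Choose smooth nonzero gates $b_i(\zeta)\in[0,1]$, supported inside the respective sectors and depending only on $\arg\zeta$ for $|\zeta|\ge\frac12$. In cycle $n$ we have $\int b_i\,dt=B_i\tau_n$, where $B_i>0$ depends only on the gate. Set
$$B=\min_iB_i<1,\qquad \alpha=\frac{B}{2m+2}.$$

**Update rule.** Fix smooth functions with the following properties:

- $\operatorname{sat}$ is bounded and equals the identity on $[-1,1]$.
- $\mu:\mathbb R\to[0,0.01]$ is nondecreasing and is positive exactly on $(0,\infty)$.
- $\nu:\mathbb R\to[0,1]$ equals $1$ within distance $0.1$ of $\mathbb Z$, and $0$ at distance at least $0.2$.

Let
$$S(\kappa)=\log(1+\kappa^2)\sin\log(1+\kappa^2),\qquad G(a)=\operatorname{sat}\frac{\langle a-J(0),J'(0)\rangle}{|J'(0)|^2}.$$
Then $G(J(x))=x+O(x^2)$ at $0$. Also $|S(\kappa)|\le|\kappa|$, and as $\kappa\to\infty$, $S'\to0$ while $S$ is unbounded in both directions. For a position command $P$, a search counter $\kappa$ and $a\in\mathbb R^m$, define
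$$\mathcal U(P,\kappa,a)=\begin{pmatrix}\nu(\kappa)S(\kappa)+(1-\nu(\kappa))(P-G(a))\\[2pt] \kappa+\mu(\cos2\pi\kappa)+\mu(|a-J(0)|^2)+\mu(P^2-\kappa)\end{pmatrix}.$$

**Registers.** The remaining states are
$$\eta,\ p,\ w,\ P,\ \kappa,\ P',\ \kappa',\quad w_0,\dots,w_m,\quad a_1,\dots,a_m,\quad d_1,\dots,d_m.$$
Put $h=\eta^2$, and let $\dot w=\operatorname{sat}(y)$ at all times. The other registers change only as listed below. An assignment $v\leftarrow F$ in slot $i$ contributes the term $b_i(\zeta)(F-v)$ to $\dot v$.

| Slot $i$ | Action |
|---|---|
| $1$ | $\dot\eta=-\alpha b_1\eta/(6B_1)$ |
| $3j+2$, for $0\le j\le m$ | move: $p\leftarrow P+jh$ |
| $3j+3$ | wait |
| $3j+4$ | sample: $w_j\leftarrow w$ |
| $3m+5$ | load, for all $j$: $a_j\leftarrow\sum_{l=0}^j(-1)^{j-l}\binom jl w_l$ and $d_j\leftarrow h^j$ |
| $3m+6$ | amplify, for all $j$: $(\dot a_j,\dot d_j)=b_i(1-d_j^2)(a_j,d_j)$ |
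| $3m+7$ | $(P',\kappa')\leftarrow\mathcal U(P,\kappa,a)$ |
| $3m+8$ | $(P,\kappa)\leftarrow(P',\kappa')$ |

The control $u$ is the right-hand side of the equation for $p$. This defines a smooth time-invariant controller with $3m+11$ states.

Since $u=\dot p$, the offset $x_\circ=x+z-p$ is constant, and
$$\dot x=z=-x+p+x_\circ. \tag{10}$$
The variables $\rho,\zeta,\eta,d_j$ stay bounded. Given this, the other equations have at most linear growth, so solutions exist for all $t\ge0$.

Fix any initial state with $\rho(0)\zeta(0)\eta(0)\ne0$. This excludes only a null set. Implied constants below may depend on this state.

### B. Analysis of one cycle

Let $h_n$ be the value of $h$ after slot 1 of cycle $n$. Since $\sum_{i\le n}\tau_i=3\tau_n-2\tau_0$,
$$h_n\asymp e^{-\alpha\tau_n},\qquad h_{n+1}\asymp h_n^{3/2},\qquad \epsilon_n:=e^{-B\tau_n}\asymp h_n^{2m+2}.$$
Let $P_n,\kappa_n$ be the values at the start of cycle $n$, and let $a^{(n)}$ be the value of $a$ at its end. Put $x_n=P_n+x_\circ$.

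**Lemma VI.1.** We have
$$(P_{n+1},\kappa_{n+1})=\mathcal U(P_n,\kappa_n,a^{(n)})+O(h_n).$$
For each compact $K$, we also have $a^{(n)}=J(x_n)+O_K(h_n)$ along the indices with $x_n\in K$.

*Proof.* An assignment produces a convex combination of the old value and the values of its target. At the end of the slot, the old value has weight at most $\epsilon_n$. It follows in turn that $\kappa,\kappa'$, then $P,P'$, then $p,u,z$ are $O(n)$ during cycle $n$. Also $w,w_j=O(\tau_n)$.

After loading, $d_j=h_n^j+O(\epsilon_n)$, which lies in $[h_n^m/2,1)$ for large $n$. Amplification preserves $a_j/d_j$ and multiplies $d_j^{-2}-1$ by at most $\epsilon_n^2$. It therefore ends with $d_j=1-O(h_n)$, and it multiplies $a_j$ by at most $2h_n^{-m}$. Thus
$$|a^{(n)}|\le2h_n^{-m}\big(C\tau_n+\epsilon_n|a^{(n-1)}|\big),$$
which gives $a^{(n)}=O(\tau_nh_n^{-m})$.

All registers and targets are now $O(h_n^{-m-1})$. Every assignment with a constant target therefore has error $O(\epsilon_nh_n^{-m-1})=O(h_n^{m+1})$. This proves the first assertion.

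Each waiting slot lasts at least $B\tau_n$ and has $u=0$. In the sampling slot that follows it, $z=O(n\epsilon_n)$, and (10) gives $x=x_n+jh_n+O(h_n^{m+1})$.

From the first sampling slot through the last, $u$, $z$ and $x-x_n$ are $O(h_n)$. If $x_n\in K$ and $n$ is large, then $|y|\le1$ on this interval, so $w-s(x)$ is a constant $C_n$ there. Hence
$$w_j=C_n+s(x_n+jh_n)+O_K(h_n^{m+1}).$$
The differences cancel $C_n$. By Taylor's theorem, the loaded value is $a_j=h_n^js^{(j)}(x_n)+O_K(h_n^{j+1})$. So $a_j/d_j=s^{(j)}(x_n)+O_K(h_n)$, and the second assertion follows. ∎

### C. Convergence to the target

**Lemma VI.2.** The sequence $\kappa_n$ converges, and $x_{n+1}=O(h_n)$.

*Proof.* Choose $\delta\in(0,0.01]$ and $C_0$ with $C_0\delta\le\frac14$ such that, for $|x|\le\delta$,
$$|x-G(J(x))|\le C_0x^2,\qquad \mu(|J(x)-J(0)|^2)\le|x|.$$
By Lemma VI.1, whenever $|x_n|\le\delta$,
$$|x_n-G(a^{(n)})|\le C_0x_n^2+O(h_n),\qquad \mu(|a^{(n)}-J(0)|^2)\le|x_n|+O(h_n). \tag{11}$$
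Up to summable errors, the increments of $\kappa_n$ lie in $[0,0.03]$. So $\kappa_n$ either converges or tends to $+\infty$.

*The search stops.* Suppose $\kappa_n\to\infty$. There are arbitrarily large integers $l$ with $|S+x_\circ|\le\delta/2$ on $[l-1,l+1]$. Let $n_0,n_1,n_2$ be the first indices at which $\kappa_n$ is at least $l-0.1$, $l+0.3$ and $l+0.5$, respectively. These indices tend to infinity with $l$. For large $l$, the increments from index $n_0-1$ on are below $0.05$, and the total decrease from then on is below $0.01$.

We have $\nu(\kappa_{n_0})=1$, so $|x_{n_0+1}|\le\delta$. For $n_0<n<n_2$, the point $x_{n+1}$ is, up to $O(h_n)$, a convex combination of $S(\kappa_n)+x_\circ$ and $x_n-G(a^{(n)})$. By (11) and induction, $|x_{n+1}|\le\delta/2+O(h_n)\le\delta$.

For $n_1\le n<n_2$, we have $\kappa_n\in[l+0.29,l+0.5]$. There $\nu(\kappa_n)$ and $\mu(\cos2\pi\kappa_n)$ vanish. So does $\mu(P_n^2-\kappa_n)$, once $l>(|x_\circ|+1)^2$. Therefore
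$$|x_{n+1}|\le\tfrac14|x_n|+O(h_n),\qquad \kappa_{n+1}-\kappa_n\le|x_n|+O(h_n),$$
with constants independent of $l$. Summing gives $\kappa_{n_2}-\kappa_{n_1}\le\frac43\delta+o(1)$ as $l\to\infty$. But $\kappa_{n_2}-\kappa_{n_1}\ge0.15$, a contradiction.

*It stops at the target.* Now $\kappa_n\to\kappa_\infty$, so each of the three $\mu$-terms tends to zero.

- The first gives $\cos2\pi\kappa_\infty\le0$, so $\nu(\kappa_n)=0$ for large $n$.
- The third shows that $P_n$, and hence $x_n$, is bounded.
- The second, with Lemma VI.1, then gives $J(x_n)\to J(0)$.

By the landmark condition, $0$ is the only limit point of $x_n$. So $x_n\to0$, and for large $n$,
$$|x_{n+1}|\le C(x_n^2+h_n).$$

*The rate.* If $x_n^2\le h_n$ at a sufficiently large index, then $|x_{n+1}|\le2Ch_n$, and so $x_{n+1}^2\le h_{n+1}$. The inequality then persists, and the lemma follows.

Otherwise $x_n^2>h_n$ for all large $n$. Then $|x_{n+1}|\le2Cx_n^2$, so $|x_n|=O(e^{-c'2^n})$ for some $c'>0$. This contradicts $x_n^2>h_n\asymp e^{-\alpha\tau_0(3/2)^n}$. ∎

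*Proof that 1 implies 2 in Theorem 2.* At the start of cycle $n$,
$$p+x_\circ=x_{n-1}+O(h_{n-1})=O(h_{n-2}).$$
During the cycle, $p+x_\circ$ moves toward the values $x_n+jh_n=O(h_{n-1})$. So $p+x_\circ=O(h_{n-2})$ throughout. In that cycle $t\le\tau\le4\tau_{n-2}$, and hence
$$p+x_\circ=O(e^{-ct}),\qquad c=\alpha/4<1.$$
This rate does not depend on the initial state. By (10), $x$ and $z$ are $O(e^{-ct})$.

It remains to check boundedness. The output $y$ is integrable, so $w$ and the $w_j$ are bounded. Lemmas VI.1 and VI.2 bound $P_n$, $\kappa_n$ and $a^{(n)}$. Assignments move registers only toward bounded targets, and during amplification $|a_j|$ increases to its bounded final value. The whole trajectory is therefore bounded, and its initial state lies in $H_c$. ∎

**Remark VI.3.** At a landmark, any rate $O(e^{-t^\vartheta})$ with $0<\vartheta<1$ can be attained almost everywhere with $\sigma=0$. Take an integer $l\ge2$ with $1-1/l>\vartheta$. Use $\dot\rho=-\rho^{2l+1}/(2l)$, replace $\rho^2$ by $\rho^{2l}$ in the equation for $\zeta$, and multiply every gate by $\rho^2=\tau^{-1/l}$.

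The gate integrals are now proportional to $\tau_n^{1-1/l}$. Retune the constant in slot 1 so that $\epsilon_n\asymp h_n^{2m+2}$. The arguments above then apply, with the exponent $3/2$ replaced by $(3/2)^{1-1/l}\in(1,2)$. The closed-loop Jacobian converges along each of these trajectories, so $\sigma=0$ by Lemma II.3.

## VII. Discussion

In this model, an adapting sensor does not force movement of persistent amplitude. At a landmark, the fish can reach its target after swimming a finite total distance, knowing only finitely many derivatives of the scene there. If it does so exponentially fast, however, its controller almost never settles. This is consistent with [3], because convergence from almost every state is weaker than asymptotic stability.

Brivadis *et al.* [17] stabilized certain systems at an unobservable target, and Andrieu *et al.* [18] obtained semiglobal exponential stabilization when the target is observable. For (1) no such stabilization exists [3], and Theorem 2 identifies when exponential convergence survives. The growing demodulation gain of [8] lies outside our admissible class. Theorem 1 shows what replaces it when gains are bounded: the same exponent reappears as irregularity of the linearized loop.

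Grobman [10] used $\sigma$ as a threshold for exponentially small perturbations of a linear system, and our volume argument is related to the absolute continuity of stable manifolds [11]. Sets of positive measure on which Lyapunov exponents fail to exist are known from special examples in dynamics [19], [20]. Here a control objective forces irregularity on such a set, for every admissible controller that meets it.

The constructions have clear limits. They rely on exponentially small signals, and we claim no tolerance to noise. The constants in their convergence bounds depend on the initial state, and the rate in Section VI is small. We have proved sharpness of Theorem 1 only for the quadratic scene, rates below one and time-varying controllers. Whether time-invariant controllers can also approach $\sigma=c$ remains open.
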